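# Recovering Low-Dimensional Neural Variability from the Capacity of Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity theories predict decoding performance from the geometry of a representation. We ask the converse for $\varepsilon$-insensitive Support Vector Regression ($\varepsilon$-SVR): how much of the task-irrelevant variability can be recovered from the capacity? We consider Gaussian centers of known covariance and independent additive variability. The variability has an arbitrary finite-variance law on a subspace of fixed dimension, with an independent Gaussian part elsewhere. We prove that the limiting capacities of linear tasks determine this law up to symmetrization, and that label offsets remove the remaining ambiguity. For bounded variability, we give an inversion formula for the symmetrized law and show that capacity errors of size $\rho$ cause a worst-case Wasserstein error of exact order $1/\log(1/\rho)$. Finally, a window of loads $(\alpha_0,\alpha_1)\subset(1,\infty)$ distinguishes all bounded symmetric laws if and only if $\alpha_0\le2$.

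## I. Introduction

The capacity of a representation is the largest number of samples per neuron that a linear readout can fit. It is widely used as a summary of neural geometry, so it is natural to ask what this summary leaves out.

Canatar and Chung [1] developed such a measure for continuous tasks. In their model, labels $\bar y=\bar w\cdot\bar\psi$ depend on *centers* $\bar\psi\in\mathbb R^N$, while the learner sees $\psi=\bar\psi+\delta$. The capacity $\alpha_c$ is the largest *load* $\alpha=P/N$ at which $P$ samples fit inside a tube of size $\varepsilon$. In their Gaussian toy model, it is a function of the discriminability $d'=\varepsilon/\sqrt{E_\infty}$, where $E_\infty$ is the least achievable mean squared error. The whole capacity curve then carries one number.

Nuisance variables such as phase and position, however, trace out bounded, curved sets. Can two different sets, or two distributions on the same set, have the same capacity on every task?

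We show that, for variability of fixed dimension, this happens only through a sign ambiguity. The difficulty is that the readout at capacity generally differs from the coding direction $\bar w$, and it sees the variability through a Gaussian blur. Both the direction and the blur depend on the unknown law. We avoid identifying either one. Instead, we turn the capacities into a lower bound for a solution of the heat equation, and prove that the bound is attained on the entire boundary of a region. This fixes the solution inside.

In Sec. III, we compute the capacity for non-Gaussian variability, prove uniqueness, and give the inversion formula.

In Sec. IV, we determine how errors in the capacity propagate to the recovered law.

In Sec. V, we determine which loads carry the information. All proofs are in the appendices.

## II. Background

Two lines of work are relevant.

The first computes capacity from geometry, following Gardner [2]. Chung, Lee and Sompolinsky [3] treated the classification of manifolds, and Slatton, Chou and Chung [4] treated regression. These theories constrain every point of each manifold, so they depend only on convex hulls. In [1], each center receives one random displacement. We find that this capacity also detects non-convex shape and density. Sifaou, Kammoun and Alouini [5] proved a capacity formula for Gaussian features with general symmetric label noise. Our Theorem 1 is a modest extension of theirs, obtained from conic geometry [6] as in [4, 7]. Our main results concern the inverse map, for which we know of no earlier uniqueness theorem.

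The second asks whether a family of geometric summaries determines a distribution. Lift zonoids do [8], while halfspace depth does not [9]. Our use of an obstacle for the heat equation is inspired by work on Root's embedding [10] and the inverse first-passage problem [11]. There, a barrier is constructed from a given law. Here, both the law and the barrier are unknown. Our instability example uses moment matching, a standard device in Gaussian deconvolution [12].

## III. Theoretical Framework

Fix a dimension $D$. After whitening the centers, the model is

$$
\bar\psi\sim\mathcal N(0,I_N),\qquad \psi=\bar\psi+(\delta,\delta_\perp),\qquad \bar y=\bar w\cdot\bar\psi-b\,\xi .\tag{1}
$$

The *variability* $Z=(\delta,\xi)\in\mathbb R^D\times\mathbb R$ has any fixed law with $\mathbb E\|Z\|^2<\infty$. The remainder $\delta_\perp\in\mathbb R^{N-D}$ is centered Gaussian with any covariance. The variables $\bar\psi$, $Z$ and $\delta_\perp$ are independent, and samples are i.i.d. A *task* is a vector $\bar v=(\bar w,b)\in\mathbb R^D\times\mathbb R$. Vectors in $\mathbb R^D$ are padded with zeros when needed.

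Taking $\xi=0$ gives the linear tasks of [1], taking $\xi=1$ adds a label offset, and a random $\xi$ gives label noise. The toy model of [1] has $D=1$, $\xi=0$ and Gaussian $\delta$. We write $Z^{\rm s}$ for $Z$ multiplied by an independent fair sign.

### A. Capacity for General Variability

Let $z$ be an independent standard normal variable. For $x\in\mathbb R$, $s\ge0$ and $v=(w,b)$, define

$$
k_s(x)=\mathbb E[\sqrt s\,z-x]_+^2,\qquad u_v(x,s)=2\,\mathbb E\,k_s(x-v\cdot Z^{\rm s}).\tag{2}
$$

This function solves the heat equation $\partial_su=\frac12\partial_x^2u$. For $x\ge0$, it equals the tube loss $\mathbb E\big[|v\cdot Z+\sqrt s\,z|-x\big]_+^2$.

Put $\varepsilon_\infty=\operatorname{ess\,sup}|\bar v\cdot Z|$. For $0<\varepsilon<\varepsilon_\infty$, define

$$
c(\bar v,\varepsilon)=\min_{w\in\mathbb R^D,\ t>0}\ \frac{u_{(w,b)}\big(\varepsilon,\ t^2+\|w-\bar w\|^2\big)}{t^2}.\tag{3}
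$$

Set $c=0$ for all other $\varepsilon>0$, and $c=1$ for $\varepsilon\le0$. The capacity is $\alpha_c=1/c$.

**Theorem 1.** *Let $\varepsilon>0$ and $P,N\to\infty$ with $P/N\to\alpha$. The probability that some linear readout fits all $P$ samples within $\varepsilon$ tends to $1$ if $\alpha<\alpha_c$, and to $0$ if $\alpha>\alpha_c$.*

For centered Gaussian $\delta$ and $\xi=0$, stationarity in Eq. (3) gives $\alpha_c^{-1}=f(\tilde\varepsilon)$ and $\tilde\varepsilon=d'\sqrt{1-g(\tilde\varepsilon)}$. Here $f(x)=\mathbb P(|z|>x)$ and $g(x)=2k_1(x)/f(x)$. These are the capacity equations of [1].

### B. Uniqueness

**Theorem 2.** *Two finite-variance laws in model (1) have the same capacity for all tasks and tube sizes if and only if $Z_1^{\rm s}$ and $Z_2^{\rm s}$ have the same distribution.*

This has several consequences.

- Linear tasks determine exactly the law of $\delta^{\rm s}$. For centrally symmetric variability, they determine both its support and the distribution on that support.
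- Tasks with offsets determine the law of $\delta$ itself, since it can be read from the symmetrization of $(\delta,1)$.
- For $D=1$ and $\xi=0$, a single capacity curve determines the law of $|\delta|$, since all tasks are multiples of one.
- For $\xi=0$, the capacity equals that of the centered Gaussian model with the same second moments, on all tasks and tube sizes, if and only if $\delta^{\rm s}$ is Gaussian.

Ridge regression behaves very differently. The last $N-D$ columns of the data matrix are rotationally invariant in $\mathbb R^P$. Hence the conditional law of the ridge solution, given the other columns and the labels, depends only on their empirical second moments.

### C. Reconstruction

From the capacities alone, form the *obstacle*

$$
\Gamma_v(x,s)=\sup_{\bar w\in\mathbb R^D}\ c\big((\bar w,b),x\big)\,\big(s-\|w-\bar w\|^2\big),\qquad v=(w,b).\tag{4}
$$

Let $B$ be a standard Brownian motion, and define

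$$
V_v(x,s)=\sup_{\tau\le s}\ \mathbb E\,\Gamma_v(x+B_\tau,\ s-\tau),\tag{5}
$$

where the supremum is over stopping times. This optimal stopping problem has one space dimension for every $D$.

**Theorem 3.** *For each $v$, we have $V_v=u_v$ on an open set that contains $(x,s)$ for every fixed $x>0$ and all sufficiently large $s$. If $Z$ is bounded, then*

$$
\boxed{\ \mathbb E\cosh(v\cdot Z)=\lim_{s\to\infty}\sqrt{\frac{\pi s}{8}}\;e^{s/2}\,V_v(s,s).\ }\tag{6}
$$

The left side is the moment generating function of $Z^{\rm s}$. The right side is monotone in $c$. Thus, among bounded laws, a higher capacity on all tasks and tube sizes forces a smaller symmetrized moment generating function.

## IV. Stability of the Reconstruction

In the remaining main text, $D\ge1$ and $\xi=0$. We allow errors in both the load and the tube size. Two laws are *$\rho$-close* if

$$
c_1\big(\bar w,\ \varepsilon+\rho\|\bar w\|\big)\le e^{\rho}\,c_2(\bar w,\varepsilon)\qquad\text{for all }\bar w\text{ and }\varepsilon>0,\tag{7}
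$$

and the same holds with the laws exchanged. Write $M_i(w)=\mathbb E\cosh(w\cdot\delta_i)$, and let $\mathcal W_1$ be the Wasserstein distance.

**Theorem 4.** *Consider symmetric laws on the ball of radius $R>0$ in $\mathbb R^D$.*

*(a) Any $\rho$-close pair satisfies*

$$
|\log M_1(w)-\log M_2(w)|\le\rho\,\big(1+(1+R^2)\|w\|\big).\tag{8}
$$

*(b) There are $C_1,C_2>0$, depending only on $D$ and $R$, such that for all small $\rho$,*

$$
\frac{C_1}{\log(1/\rho)}\le\sup_{\rho\text{-close pairs}}\mathcal W_1\le\frac{C_2}{\log(1/\rho)}.\tag{9}
$$

The cumulant generating function is therefore Lipschitz in the capacity data, with a constant independent of $D$. Resolving arbitrary structure at length $\ell$ requires accuracy $e^{-\Theta(1/\ell)}$.

## V. Small Loads vs. Large Loads

Let $\Sigma=\mathbb E\,\delta\delta^\top$. The population least-squares readout and its error are

$$
w_*=(I+\Sigma)^{-1}\bar w,\qquad E_\infty=\bar w^\top\Sigma(I+\Sigma)^{-1}\bar w .
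$$

Near $\alpha=1$, the capacity reveals the even moments one at a time.

**Theorem 5.** *Fix a task with $E_\infty>0$. As $\varepsilon\to0$, we have $c=1-\frac2\pi d'^2+o(d'^2)$.*

*Let $m\ge2$. Suppose two laws have finite moments of order $2m+2$, and the same moments of every even order below $2m$. With $Q(w)=\mathbb E(w\cdot\delta_1)^{2m}-\mathbb E(w\cdot\delta_2)^{2m}$,*

$$
c_1-c_2=(-1)^m\,\frac{2\,(2m-3)!!}{(2m)!}\Big(\frac2\pi\Big)^{m+1}\frac{Q(w_*)}{E_\infty^{m}}\;d'^{\,2m+2}+o\big(d'^{\,2m+2}\big).\tag{10}
$$

In particular, for symmetric variability with six moments, the correction to the Gaussian formula for $\alpha_c^{-1}$ is $\frac{2}{3\pi^3}\kappa\,d'^6+o(d'^6)$. Here $\kappa$ is the excess kurtosis of the least-squares residual. The Gaussian theory is thus very accurate for narrow tubes, even when it is not exact.

For $\alpha>1$, define the decoding precision

$$
\varepsilon^*(\bar w,\alpha)=\inf\{\varepsilon>0:\alpha_c(\bar w,\varepsilon)\ge\alpha\}.
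$$

By Theorem 1 and Lemma 1 below, it is the limiting size of the narrowest tube that fits the data.

**Theorem 6.** *Let $1\le\alpha_0<\alpha_1$. The precisions at loads $\alpha\in(\alpha_0,\alpha_1)$ distinguish all compactly supported symmetric laws if and only if $\alpha_0\le2$. In that case, any nonempty open set of tasks suffices.*

The threshold is Cover's capacity [13]. Samples at the extremes of the variability impose one-sided constraints on the readout $\bar w$. Once there are enough of them to pin it, the precision saturates at $\varepsilon_\infty$ and reports only the convex hull. Saturation never occurs by load $2$, but it can occur arbitrarily soon afterwards.

## VI. Discussion

In model (1), the $\varepsilon$-SVR capacity is a complete invariant of the symmetrized variability. It therefore contains far more than a least-squares error, a difference that Gaussian models cannot show. Theorem 4 limits how much of this information survives measurement error.

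Our results assume fixed $D$, Gaussian centers of known covariance, and variability independent of the centers. They concern limiting capacities. We have not proved a finite-$N$ rate for the reconstruction or tested it numerically. It remains open whether a single load identifies natural families, such as uniform laws on symmetric convex bodies, and what can be recovered when the variability depends on the stimulus.

## Appendix A: Problem Setup and Capacity

We write $\varphi_s$ for the density of $\mathcal N(0,s)$, so that $k_s'''=-2\varphi_s$. We use the fact that finite convex functions converging on a dense set to a finite limit converge locally uniformly [14, Theorem 10.8].

### 1. Convex Formulation

Fix a task and $\varepsilon>0$. For $(\lambda,\omega)\in\mathbb R\times\mathbb R^D$, put

$$
Y=z+\omega\cdot\psi-\lambda\bar y,\qquad F(\lambda,\omega)=\mathbb E\big[|Y|-\lambda\varepsilon\big]_+^2 .\tag{A1}
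$$

The function $F$ is finite, convex and differentiable. Since

$$
w\cdot\psi-\bar y=(w-\bar w)\cdot\bar\psi+(w,b)\cdot Z,
$$

the substitution $\lambda=1/t$, $\omega=w/t$ turns $F$ into the objective in Eq. (3).

**Lemma 1.** *For $0<\varepsilon<\varepsilon_\infty$, the minimum of $F$ over $\lambda\ge0$ is attained, and every minimizer has $\lambda>0$. Its value $c$ lies in $(0,1)$ and is strictly decreasing in $\varepsilon$.*

*Proof.* Let $F_0$ be Eq. (A1) with $z$ omitted. It is homogeneous of degree two and positive at every nonzero point with $\lambda\ge0$. Indeed, if $\omega\ne\lambda\bar w$, the residual has an independent nondegenerate Gaussian component. If $\omega=\lambda\bar w$, positivity follows from $\varepsilon<\varepsilon_\infty$.

The bound $\sqrt F\ge\sqrt{F_0}-1$ shows that the minimum is attained, and it is positive because $F>0$. Next, $F(0,\omega)\ge F(0,0)=1$, while $\partial_\lambda F(0,0)=-2\varepsilon\,\mathbb E|z|<0$. Hence $c<1$ and minimizers have $\lambda>0$. At such points, $F$ is strictly decreasing in $\varepsilon$. ∎

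### 2. Proof of Theorem 1

If $\varepsilon\ge\varepsilon_\infty$, the readout $\bar w$ always fits. Assume otherwise. Removing samples preserves feasibility and $\alpha_c>1$, so we may take $\alpha>1$.

Let $\Phi$ be the first $D$ columns of the data matrix and $\mathbf y$ the label vector. The other columns span a uniformly random subspace $L\subset\mathbb R^P$ of dimension $N-D$. It is independent of the polyhedral cone

$$
\mathcal K=\{\lambda\mathbf y-\Phi\omega+e:\ \lambda\ge0,\ \omega\in\mathbb R^D,\ \|e\|_\infty\le\lambda\varepsilon\}.
$$

Let $\mathbf z\sim\mathcal N(0,I_P)$ be independent, and let $\hat F,\hat F_0$ be the empirical versions of $F,F_0$. Then

$$
\operatorname{dist}^2(\mathbf z,\mathcal K)=P\min_{\lambda\ge0,\,\omega}\hat F.
$$

By the law of large numbers and convexity, $\hat F\to F$ and $\hat F_0\to F_0$ locally uniformly, almost surely. Homogeneity and $\hat F^{1/2}\ge\hat F_0^{1/2}-\|\mathbf z\|/\sqrt P$ eventually confine the minimizers to a fixed compact set. Thus $\min\hat F\to c$. Since $0\le\min\hat F\le\|\mathbf z\|^2/P$, this also holds in $L^1$. The statistical dimension

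$$
\operatorname{sd}(\mathcal K)=P-\mathbb E_{\mathbf z}\operatorname{dist}^2(\mathbf z,\mathcal K)
$$

therefore satisfies $\operatorname{sd}(\mathcal K)/P\to1-c$ in probability.

Theorem I of [6] states the following for $q\in(0,1)$. If $\operatorname{sd}(\mathcal K)+\dim L-P\ge\sqrt{8P\log(4/q)}$, then $\mathcal K\cap L\ne\{0\}$ with probability at least $1-q$. If this difference is at most $-\sqrt{8P\log(4/q)}$, the probability is at most $q$. Here the difference divided by $P$ tends to $1/\alpha-c$.

It remains to identify this event with feasibility. Almost surely $L\cap\operatorname{range}\Phi=\{0\}$. A nonzero point of $\mathcal K\cap L$ therefore has $\lambda>0$, and dividing by $\lambda$ gives a feasible readout. Conversely, a feasible readout gives a point of $\mathcal K\cap L$ with $\lambda=1$. That point is nonzero unless $\hat F_0(1,\omega)=0$ for some $\omega$, an event whose probability tends to zero. ∎

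## Appendix B: The Obstacle Problem

Fix $v=(w,b)$ and drop it from the notation. For $x,s>0$, put

$$
X=v\cdot Z+\sqrt s\,z,\quad \eta=\operatorname{sign}(X)\,[|X|-x]_+,\quad p=\mathbb P(|X|>x),\quad a=\frac{\mathbb E[\eta\,\delta]}{p}.
$$

Then $u=\mathbb E\eta^2$, and differentiation under the expectation gives

$$
\partial_su=p,\qquad\nabla_wu=2pa.\tag{B1}
$$

Define a continuous function and an open set by

$$
\Delta=s-\frac up-\|a\|^2,\qquad\Omega=\{(x,s):x>0,\ s>0,\ \Delta>0\}.\tag{B2}
$$

The obstacle satisfies $0\le\Gamma\le s$, with $\Gamma=s$ for $x\le0$. It is monotone in $x$ and Lipschitz in $s$, hence Borel measurable.

### 1. The Contact Set

**Lemma 2.**

*(i) We have $u\ge\Gamma$ on $\mathbb R\times[0,\infty)$.*

*(ii) If $x,s>0$ and $\Delta=0$, then $u=c\big((w+a,b),x\big)\,(s-\|a\|^2)$.*

*(iii) We have $u\le s$ on $\overline\Omega$, and $u=\Gamma$ on $\partial\Omega$.*

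*Proof.* (i) For $x>0$, consider a positive term in Eq. (4) and use $t^2=s-\|w-\bar w\|^2$ in Eq. (3). For $x\le0$,

$$
u(x,s)\ge u(0,s)=s+\mathbb E(v\cdot Z)^2\ge s.
$$

(ii) Choose the task $\bar w=w+a$, and put $t^2=u/p$. Since $\Delta=0$, we have $t^2+\|w-\bar w\|^2=s$. Holding the task fixed and taking $\varepsilon=x$, the derivatives of the objective in Eq. (3) with respect to $w$ and $t^2$ are

$$
\frac{2p\,(a+w-\bar w)}{t^2}=0,\qquad \frac p{t^2}-\frac u{t^4}=0.
$$

This is therefore a critical point of the convex function $F$, hence a global minimum. Its value is $u/t^2$.

To identify this value with $c$, we must check that $x<\varepsilon_\infty$ for the chosen task. The derivative of $F$ in the direction $(1,\bar w)$ is

$$
2\,\mathbb E\Big[\,[|Y|-\lambda x]_+\,\big(\operatorname{sign}(Y)\,\bar v\cdot Z-x\big)\Big].
$$

Suppose $|\bar v\cdot Z|\le x$ almost surely. Then the integrand is nonpositive. It is negative with positive probability, because given $Z$, the variable $Y$ can leave the tube on either side. This contradicts criticality.

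(iii) On $\Omega$ we have $u<ps\le s$, and $u$ is continuous. At a boundary point with $s=0$, this gives $u=0=\Gamma$. At one with $x=0$, it gives $u\le s=\Gamma$. At every other boundary point $\Delta=0$, and (ii) gives $u\le\Gamma$. Part (i) supplies the reverse inequality. ∎

**Lemma 3.** *For each $x>0$, we have $(x,s)\in\Omega$ for all large $s$. If $\|Z\|\le R$, then $\|a\|\le R^2\|v\|$ for all $x,s>0$, and $(s,s)\in\Omega$ for all large $s$.*

*Proof.* Let $h(r)=\mathbb E[\eta\mid v\cdot Z=r]$. This function is odd. Its derivative $\pi(r)=\mathbb P(|r+\sqrt s\,z|>x)$ increases with $|r|$, so

$$
|h(r)|\le|r|\,\pi(r).\tag{B3}
$$

Since $\eta^2=\eta X-x|\eta|$, Gaussian integration by parts gives $u=sp+\mathbb E[\eta\,v\cdot Z]-x\,\mathbb E|\eta|$. Thus

$$
p\Delta=x\,\mathbb E|\eta|-\mathbb E[\eta\,v\cdot Z]-\frac{\|\mathbb E[\eta\delta]\|^2}{p}.
$$

As $s\to\infty$ at fixed $x$, we have $p\to1$ and $\mathbb E|\eta|\to\infty$. The other two terms stay bounded by Eq. (B3). This proves the first claim.

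If $\|Z\|\le R$, Eq. (B3) gives $\|\mathbb E[\eta\delta]\|\le R^2\|v\|\,\mathbb E\pi(v\cdot Z)=R^2\|v\|\,p$.

For $r>0$, the overshoot $z-r$ given $z>r$ is stochastically dominated by an exponential variable of rate $r$. Its second moment is thus at most $2/r^2$. At $x=s>R\|v\|$, this yields

$$
\frac up\le\frac{2s^2}{(s-R\|v\|)^2}.
$$

Hence $\Delta(s,s)\to\infty$. ∎

### 2. Proof of Theorem 3

By Eq. (2), $u(x,s)=\mathbb E\,u(x+B_s,0)$. The process $u(x+B_r,s-r)$, $0\le r\le s$, is therefore a continuous martingale. Optional stopping gives

$$
u(x,s)=\mathbb E\,u(x+B_\tau,\ s-\tau)\qquad\text{for every stopping time }\tau\le s.\tag{B4}
$$

Lemma 2(i) now implies $V\le u$. For $(x,s)\in\Omega$, let $\tau$ be the exit time of $(x+B_r,s-r)$ from $\Omega$. Then $\tau\le s$, and $u=\Gamma$ at the exit point. Thus $V=u$ on $\Omega$, and Lemma 3 gives the first assertion.

By dominated convergence, uniformly for bounded $y$,

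$$
\frac{k_s(s-y)}{\varphi_s(s)}=\int_0^\infty q^2e^{-(q-y)-(q-y)^2/2s}\,dq\longrightarrow2e^y .
$$

For bounded $Z$ and fixed $r$, it follows that

$$
\frac{u(s-r,s)}{4\varphi_s(s)}\longrightarrow e^{r}\,\mathbb E\cosh(v\cdot Z).\tag{B5}
$$

Taking $r=0$ and using $(s,s)\in\Omega$ proves Eq. (6). ∎

### 3. Proof of Theorem 2

The function $c$ depends only on the law of $Z^{\rm s}$, which gives one direction.

Conversely, equal capacities give equal functions $V_v$. By Theorem 3, $u^{(1)}_v=u^{(2)}_v$ on a nonempty open set. For fixed $s>0$, the function $-\frac14\partial_x^3u_v$ is the density of $v\cdot Z^{\rm s}+\sqrt s\,z$, and it is real analytic in $x$. The two densities agree on an interval, hence everywhere. Dividing their Fourier transforms by the Gaussian factor gives $\mathbb E e^{iv\cdot Z_1^{\rm s}}=\mathbb E e^{iv\cdot Z_2^{\rm s}}$. This holds for every $v$. ∎

## Appendix C: Stability

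### 1. Proof of Theorem 4(a)

Fix $w$ and put $r=(1+R^2)\rho\|w\|$. We claim that on $\partial\Omega^{(1)}$,

$$
u^{(1)}(x,s)\le e^\rho\,u^{(2)}(x-r,s).\tag{C1}
$$

If $s=0$, the left side vanishes. If $x\le r$, Lemma 2 gives $u^{(1)}(x,s)\le s\le u^{(2)}(x-r,s)$.

Otherwise, let $\bar w=w+a$ be the task from Lemma 2(ii) for the first law. Lemma 3 gives $\rho\|\bar w\|\le r$. By monotonicity of $c_1$, Eq. (7) and Lemma 2(i),

$$
u^{(1)}(x,s)=c_1(\bar w,x)(s-\|a\|^2)\le e^\rho c_2(\bar w,x-r)(s-\|a\|^2)\le e^\rho u^{(2)}(x-r,s).
$$

Both sides of Eq. (C1) satisfy Eq. (B4), so the inequality extends to $\Omega^{(1)}$. Setting $x=s\to\infty$ and using Eq. (B5) gives $M_1(w)\le e^{\rho+r}M_2(w)$. Exchanging the laws completes the proof. ∎

### 2. The Upper Bound in Theorem 4(b)

Fix a unit vector $\theta$. Put $H(\zeta)=M_1(\zeta\theta)-M_2(\zeta\theta)$ and $T=\log(1/\rho)/(8R)$. The entire function $H$ satisfies $|H|\le2\rho^{-1/8}$ on $|\zeta|\le T$. On $[-T,T]$, Eq. (8) gives

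$$
|H|\le\rho^{7/8}\big(1+(1+R^2)T\big).
$$

In the upper half-disk of radius $T$, the harmonic measure of the diameter at $iy$ is $1-\frac4\pi\arctan(y/T)$. This exceeds $1/2$ for $0<y\le T/3$. Since $\log|H|$ is subharmonic, for small $\rho$ the value $|H(iy)|$ is at most the geometric mean of the two bounds, and hence at most $\rho^{1/4}$. The characteristic functions of the two laws $\mu_1,\mu_2$ thus differ by at most $\rho^{1/4}$ on the ball of radius $T/3$.

Choose a Schwartz probability density $J$ whose Fourier transform is supported in the ball of radius $1/3$, and set $J_T(y)=T^DJ(Ty)$. In the dual formula for $\mathcal W_1$, it suffices to use $1$-Lipschitz functions $\chi$ that are bounded by $R$ and supported in the ball of radius $2R$. For these, $\|\chi-\chi*J_T\|_\infty\le C/T$. Fourier inversion gives

$$
\Big|\int\chi*J_T\;d(\mu_1-\mu_2)\Big|\le C\,T^D\rho^{1/4}.
$$

Hence $\mathcal W_1\le 2C/T+CT^D\rho^{1/4}$, with $C$ depending only on $D$ and $R$. ∎

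### 3. The Lower Bound in Theorem 4(b)

For laws supported on the first axis, Eq. (3) is minimized with $w_j=\bar w_j$ for $j\ge2$. It therefore suffices to take $D=1$.

Let $n$ be even. Let $\nu_1$ and $\nu_2$ be the laws of $(R/8)\cos\Theta$, with $\Theta$ uniform on the circle and on the multiples of $2\pi/n$, respectively. They are symmetric and have the same moments of order below $n$. Let $\mu_i$ be $\nu_i/2$ plus a mass $1/4$ at each of $\pm R$.

The law $\mu_1$ has density at least $4/(\pi R)$ on $(-R/8,R/8)$, while $\mu_2$ has at most $n+2$ atoms. Consequently,

$$
\mathcal W_1(\mu_1,\mu_2)\ge\int\operatorname{dist}(y,\operatorname{supp}\mu_2)\,\mu_1(dy)\ge C_0R/n\tag{C2}
$$

for an absolute constant $C_0>0$.

Both laws have $\varepsilon_\infty=R|\bar w|$. For $0<\varepsilon<\varepsilon_\infty$, take a minimizer of Eq. (3) for $\mu_2$. At that point, $u^{(2)}=c_2t^2\le s$. If $w=0$, the two objectives coincide. Otherwise, rescale $(x,s)$ so that $w=1$, which preserves $u^{(2)}\le s$.

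Now $u^{(i)}=2\int K\,d\mu_i$, where

$$
K(y)=\int_x^\infty(q-x)^2\varphi_s(q-y)\,dq
$$

is entire. Jensen's inequality gives

$$
s\ge u^{(2)}\ge\tfrac12K(R)\ge\tfrac12[R-x]_+^2.\tag{C3}
$$

For complex $|y|\le R/4$ and $q\ge x>0$,

$$
\frac{|\varphi_s(q-y)|}{\varphi_s(q-R)}=\exp\frac{R^2-\operatorname{Re}(y^2)-2q(R-\operatorname{Re}y)}{2s}\le\exp\frac{\frac{17}{16}R^2-\frac32Rq}{2s}.
$$

If $x\ge3R/4$, this is at most $1$. If $x<3R/4$, Eq. (C3) gives $s\ge R^2/32$, so it is at most $e^{17}$. In both cases $|K|\le e^{17}K(R)$ on this disk.

By Cauchy's estimates, the Taylor polynomial of degree $n-1$ approximates $K$ on $[-R/8,R/8]$ within $2^{1-n}e^{17}K(R)$. Moment matching and Eq. (C3) then give

$$
|u^{(1)}-u^{(2)}|\le\rho_n\,u^{(2)},\qquad\rho_n=2^{3-n}e^{17}.
$$

Thus $c_1\le(1+\rho_n)c_2$, and the same argument applies with the laws exchanged. The pair is $\rho_n$-close. Taking the least even $n$ with $\rho_n\le\rho$ in Eq. (C2) proves the bound. ∎

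## Appendix D: Small and Large Loads

### 1. Proof of Theorem 5

We have $[|y|-r]_+^2=y^2-2r|y|+O(r^2)$ uniformly in $y$. Therefore, as $\varepsilon\to0$,

$$
\frac{F(\varepsilon\lambda,\varepsilon\omega)-1}{\varepsilon^2}\longrightarrow\mathbb E(\omega\cdot\psi-\lambda\bar y)^2-2\lambda\sqrt{2/\pi}.
$$

The limit is a strictly convex quadratic because $E_\infty>0$. Its minimum is $-2/(\pi E_\infty)$, attained at $\lambda=\sqrt{2/\pi}/E_\infty$ and $\omega=\lambda w_*$. By convexity, the minima and minimizers converge. This proves the first assertion. It also shows that, for either law, the minimizer of Eq. (3) satisfies

$$
w\to w_*,\qquad s=t^2+\|w-\bar w\|^2\sim t^2\sim\frac{\pi E_\infty^2}{2\varepsilon^2}.\tag{D1}
$$

Let $G(x)=u_w^{(1)}(x,s)-u_w^{(2)}(x,s)$. Equality of second moments gives $G(0)=0$. Expand $k_s'(x-y)$ in $y$ through order $2m+1$. The odd terms vanish by symmetrization, and the even terms below order $2m$ cancel. Hence

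$$
G'(x)=-\frac{4Q(w)}{(2m)!}\,\varphi_s^{(2m-2)}(x)+O\big(s^{-m-1/2}\big),
$$

uniformly in $x$ and in bounded $w$. Uniformly for $0\le x\le\varepsilon$,

$$
\varphi_s^{(2m-2)}(x)\sim\frac{(-1)^{m-1}(2m-3)!!}{\sqrt{2\pi}}\;s^{-m+1/2}.
$$

Integrating over $[0,\varepsilon]$ and substituting Eq. (D1), we find that $G(\varepsilon)/t^2$ has the expansion on the right of Eq. (10) at either minimizer. Finally, $c_1-c_2$ is at most $G(\varepsilon)/t^2$ at the minimizer for the second law, and at least $G(\varepsilon)/t^2$ at the minimizer for the first. ∎

### 2. Analyticity and Saturation

**Lemma 4.** *Let $\delta$ be bounded and $\varepsilon_\infty>0$. Then $c(\bar w,\cdot)$ is real analytic on $(0,\varepsilon_\infty)$, and its range there is $(c_0,1)$ for some $c_0<1/2$.*

*Proof.* We have $F=2\,\mathbb E\,k_\sigma(\lambda\varepsilon-\omega\cdot\delta^{\rm s})$, with $\sigma=1+\|\omega-\lambda\bar w\|^2$. Since $\delta$ is bounded, this is analytic in $(\lambda,\omega,\varepsilon)$. For $\lambda>0$, its second derivative in the direction $(\lambda',\omega')$ is

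$$
2\,\mathbb E\Big[\mathbf 1\{|Y|>\lambda\varepsilon\}\,\big(\omega'\cdot\psi-\lambda'\bar y-\operatorname{sign}(Y)\lambda'\varepsilon\big)^2\Big].
$$

Given $(\psi,\bar y)$, the variable $Y$ can leave the tube on either side. The expression can therefore vanish only if $\lambda'=0$, and then only if $\omega'=0$. The Hessian is positive definite, so the analytic implicit function theorem makes the minimizer and $c$ analytic in $\varepsilon$.

By Lemma 1 and Theorem 5, $c$ decreases strictly from $1$. It remains to find a value below $1/2$. Take $\varepsilon=\varepsilon_\infty$ and $\omega=(\lambda-h)\bar w$, so that

$$
Y=z-h\,\bar w\cdot\psi+\lambda\,\bar w\cdot\delta.
$$

Then $[|Y|-\lambda\varepsilon_\infty]_+\le|z-h\,\bar w\cdot\psi|$. As $\lambda\to\infty$, dominated convergence gives

$$
F\longrightarrow\mathbb P\big(|\bar w\cdot\delta|=\varepsilon_\infty\big)\;k_{1+h^2\|\bar w\|^2}(h\varepsilon_\infty).
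$$

This is below $1/2$ for small $h>0$, because $k_1(0)=1/2$ and $k_1'(0)<0$. Thus $F<1/2$ at some finite point. By continuity, this persists for slightly smaller $\varepsilon$. ∎

### 3. Proof of Theorem 6

Suppose $\alpha_0\le2$, and that two laws have the same precisions on the window for an open set of tasks. Fix one such task.

By Theorem 5, the precision is zero exactly when $\varepsilon_\infty=0$, or equivalently $E_\infty=0$. This therefore holds for both laws or for neither. In the latter case, Lemma 4 shows that the ranges of $c_1$ and $c_2$ share an open subinterval of $(1/\alpha_1,1/\alpha_0)$. Their inverse functions agree there. Hence $c_1=c_2$ on an interval, and by analyticity for all small $\varepsilon$.

Theorem 5 now shows that the quadratic forms $E_\infty$ agree on an open set of tasks, so $\Sigma_1=\Sigma_2$. If this matrix is zero, both laws are concentrated at zero. Otherwise, the tasks in our set with $E_\infty>0$ give a nonempty open set of vectors $w_*$. By induction on $m$, Eq. (10) forces each polynomial $Q$ to vanish on this set, hence identically. All even moments agree, and these determine a compactly supported symmetric law.

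Now suppose $\alpha_0>2$. As in Appendix C.3, it suffices to take $D=1$, and by scaling we take $\bar w=1$. Consider any symmetric law on $[-R,R]$ with $\mathbb P(|\delta|=R)=1-q$.

Put $\beta=\omega-\lambda$ and $S=\operatorname{sign}\delta$. For $\varepsilon<R$, on the event $|\delta|=R$,

$$
|Y|-\lambda\varepsilon\ge SY-\lambda R=S(z+\beta\bar\psi_1)+\beta R .
$$

Since $S$ is independent of $(z,\bar\psi_1)$,

$$
F\ge(1-q)\,\mathbb E\big[\sqrt{1+\beta^2}\,z+\beta R\big]_+^2\ge(1-q)\,k_1(R).
$$

Choose $q,R>0$ so small that the right side exceeds $1/\alpha_0$. This is possible because $k_1(0)=1/2$. Then $\alpha_c<\alpha_0$ for every $\varepsilon<R$, while $\alpha_c=\infty$ for $\varepsilon\ge R$.

Consequently, $\varepsilon^*(\bar w,\alpha)=R|\bar w|$ for all tasks and all $\alpha>\alpha_0$. This holds however the remaining mass $q$ is placed symmetrically in $(-R,R)$, so infinitely many laws have the same precisions on the window. ∎
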